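# Which orders fit the MIP framework for day-ahead electricity auctions? A trichotomy for polyhedral bidding products

Claude

*Autonomous unpublished manuscript*

## Abstract

Madani and Van Vyve showed that a uniform price auction with block and minimum income orders needs only one binary variable per such order, however many hourly bids and network constraints there are. We determine which bidding products allow a count of this kind. A product is described by the quantity-price pairs that it accepts, and the network is an arbitrary linear one, as in their model.

For products described by finitely many rational polytopes, exactly three cases occur. If the product obeys the law of supply and accepts the segment between any two outcomes for which this law is tight, no integer variable is needed and clearing takes polynomial time. If this fails but each polytope obeys the law of supply, $n$ orders need $\Theta(n)$ integer variables in the worst case, whatever the size of the rest of the market. In the remaining case, a *single* order makes optimization over the clearing solutions NP-hard. It can also force every exact mixed-integer convex formulation to use a number of integer variables linear in the size of the network.

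These last two conclusions also hold for Italian PUN bids. Finally, if an opportunity cost $\varepsilon$ per order is tolerated, a polyhedral order of unit volume costs $\frac{\nu}{2}\log_2(1/\varepsilon)+O(1)$ integer variables in the worst case, where $\nu$ counts its backward-bending directions. For $\nu\ge 2$, this lower bound uses additional linear orders, which need no integer variable themselves.

## 1 Introduction

### 1.1 Auxiliary binary variables in day-ahead market clearing

European day-ahead auctions compute quantities and prices together, because the acceptance rules of the orders involve both. Hourly bids and the network must be at equilibrium at the computed prices, which gives a large system of complementarity conditions [12]. The generic treatment of such a system spends one auxiliary binary variable per condition [6]. With tens of thousands of hourly bids, this is not practical.

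Madani and Van Vyve avoided these variables for block orders by means of strong duality [9]. In [10], our starting point, they did the same for Iberian orders with a minimum income condition (MIC). This condition contains products of prices and quantities, but they showed that it becomes linear in the primal and dual variables. A related linearization, based on explicit complementarity conditions, appears in [16]. Minimum profit conditions are treated further in [11].

Each of these results concerns a particular product. An exchange that considers a new product needs a general answer: can the product be added in the same way, and if not, could some other formulation do better?

### 1.2 Bidding products of the PCR market

The coupled European market (PCR) lists hourly, block and complex orders [14]. It has also listed Italian demand bids cleared at a weighted average of zonal prices, the PUN. These bids are left aside in [10]. The formulation later given by Savelli et al. [17] uses auxiliary binary variables, including a binary expansion of executed quantities. We are not aware of an earlier proof that auxiliary variables are unavoidable here, nor of a criterion that separates PUN bids from MIC orders. Both are defined by a bilinear condition on a payment.

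### 1.3 Contribution and structure of this article

Our main result, Theorem 1, classifies all polyhedral products by the number of integer variables that they need and by the complexity of clearing. It shows that the primal-dual approach is complete for these products. If any family of mixed-integer convex formulations has a number of integer variables independent of the hourly bids and the network, then the primal-dual formulation has this property too. If not, a single order can already make the generic treatment optimal up to a constant factor.

Section 2 gives the model, the classification and its positive part. Section 3 gives the lower bounds. Section 4 treats formulations with a tolerance, and Section 5 applies the results to concrete products. The lower bounds are worst-case statements over the general linear networks of [10]. We do not claim them for a fixed network or for ATC networks.

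Several tools come from elsewhere:

- The convex representation in Lemma 2 is that of the theory of monotone operators [5, 13].
- The market of Theorem 4 resembles Scarf's argument that the weak axiom is needed for uniqueness of equilibrium under all technologies (see [7]).
- Integer variables are counted with the midpoint lemma of [8].
- Lemma 4 is the sawtooth construction of [22, 2], related to [3]. Lemma 5 adapts the evaluation of circuits by linear programs [4].
- The grid in the upper bound of Theorem 6 follows [21].

The hardness results closest to Theorem 5 concern quadratic programs with one negative eigenvalue [15] and bilevel linear programs with one upper-level variable [19]. In our setting the source of non-convexity is an arbitrary prescribed order, and it must be in equilibrium with the rest of the market.

## 2 A primal-dual framework for arbitrary orders

### 2.1 Three ways of selling two megawatts: a toy example

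Consider one hour, a price cap of 100, and three hourly demand bids of 1 MW with limit prices 30, 20 and 10. A producer offers 2 MW at a limit price of 15 and may never be executed at a loss. Table 1 gives the clearing solutions, in terms of the quantity $q$ and the price $\pi$, under three acceptance rules.

| Rule | Clearing solutions |
|---|---|
| (a) divisible, fully executed when in the money | $q=2$, $\pi\in[15,20]$ |
| (b) indivisible, may be rejected when in the money | the above, and $q=0$, $\pi\in[30,100]$ |
| (c) divisible, any fraction may be rejected when in the money | the whole demand staircase for $\pi\ge15$ |

*Table 1: One offer under three rules.*

Now refine the demand curve into many steps. The solutions still form one convex set under (a) and at most two under (b). Under (c) they inherit every step of the demand curve. These are the three cases of Theorem 1.

### 2.2 Markets, orders and formulations

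**Notation.** A commodity is a pair consisting of a location and an hour.

| Symbol | Meaning |
|---|---|
| $\pi\in[-\bar\pi,\bar\pi]^d$ | prices of the $d$ commodities |
| $x\in X=\{x:Ax\le w\}$ | decisions of hourly bids and network; $X$ is a nonempty polytope |
| $c^\top x$, $Ex$ | their value and their net purchases |
| $N$ | number of variables and inequalities describing $X$ |
| $o=1,\dots,n$ | the other orders |
| $z_o=(q_o,\pi_o)$ | net sales of order $o$, and prices of the $k$ commodities that it mentions |
| $R_o\subset\mathbb R^k\times\mathbb R^k$ | compact set of outcomes that order $o$ accepts |

We call $(X,c,E)$ the *convex part* of the market. In sums, $q_o$ is padded with zeros. A *clearing solution* is a triple $(x,\pi,q)$ such that

$$\pi\in[-\bar\pi,\bar\pi]^d,\qquad Ax\le w,\qquad Ex=\sum_o q_o, \tag{1}$$

every $z_o$ lies in $R_o$, and $x$ maximizes the profit $(c-E^\top\pi)^\top x$ over $X$.

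The hourly bids and abstract network of [10] form a convex part. Conversely, every convex part can be realized in that model when $\bar\pi\ge1$. Take $x$ as the network variables, and let the network deliver $c^\top x$ to one extra location. Fix the price there at 1 with a large buy bid and a large sell bid. Further locations with price 0 can receive the coordinates of $x$ and the residual imbalance. For a single hour, the network can therefore be taken to be a lossless flow-based domain, that is, a polytope of net positions.

An *order type* is a compact set $R$. An order of type $R$ accepts $\{(\omega q,\pi+\lambda):(q,\pi)\in R\}$, for some volume $\omega>0$ and price offset $\lambda$. A set is *polyhedral* if it is a finite union of rational polytopes, called its *pieces*.

A *formulation with $b$ integer variables* is a convex set in the variables $(x,\pi,q)$, further continuous variables and $u\in\mathbb R^b$, whose points with $u\in\mathbb Z^b$ project exactly onto the clearing solutions. Our upper bounds use binary variables. Our lower bounds allow general integers and convex sets of any complexity. They rest on the following lemma.

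**Lemma 1 (Midpoints [8]).** *If a market has $M$ clearing solutions such that no midpoint of two of them is a clearing solution, then every formulation has at least $\log_2M$ integer variables.*

*Proof.* Lift each solution to the formulation. If two lifts had integer vectors congruent modulo 2, their midpoint would be feasible. Hence $2^b\ge M$. ∎

The computational problem is the following one. It includes the decision version of optimizing a linear objective over the clearing solutions.

**CLEARING.** Given a market with rational data and additional rational linear inequalities in $(x,\pi,q)$, decide whether some clearing solution satisfies them.

We use the following fact, due to Vavasis [20].

**(V)** A rational quadratic function on a nonempty rational polytope has a rational minimizer of polynomial size.

### 2.3 Incomes and the law of supply

The *income* of an outcome $z=(q,\pi)$ is the quadratic form $\rho(z)=\langle q,\pi\rangle$. Thus $\rho(z-z')=\langle q-q',\pi-\pi'\rangle$, and the law of supply says that this number is nonnegative.

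**Definition.** A compact set $R$ is *lawful* if, for all $z,z'\in R$,

1. $\rho(z-z')\ge0$, and
2. if $\rho(z-z')=0$, then the segment $[z,z']$ lies in $R$.

A segment $[z,z']$ is *backward-bending* if $\rho(z-z')<0$.

A lawful set need not be convex or connected, and need not come from a cost function. A polytope is lawful exactly when it contains no backward-bending segment. Equivalently, $\rho$ is convex on its affine hull, which can be tested in polynomial time. We call a polyhedral set *stepwise* if $\rho$ is affine on each piece.

**Theorem 1 (Trichotomy).** *Fix a finite catalogue of polyhedral order types. Consider markets with $n$ orders of these types and an arbitrary convex part of size $N$. Exactly one of the following cases occurs.*

**(A)** *All types are lawful. Then every market has a formulation without integer variables, and CLEARING is solvable in polynomial time.*

**(B)** *Some type is not lawful, but no type contains a backward-bending segment. Then $O(n)$ binary variables suffice, whatever $N$ is, and some markets need $n$ integer variables. CLEARING is NP-complete, and is solvable in time $2^{O(n)}$ times a polynomial in the input size.*

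**(C)** *Some type contains a backward-bending segment. Then $O(n+N)$ binary variables suffice, and some markets with $n=1$ need $\Omega(N)$ integer variables. CLEARING is NP-complete already for $n=1$ and one additional inequality.*

*The upper bounds are attained by second-order cone formulations of polynomial size, which are linear for stepwise types.*

The proof is assembled in Section 3.3. Its positive part rests on an identity valid for every quadratic form. For weights $\theta_a\ge0$ with sum 1,

$$\sum_a\theta_a\rho(z_a)-\rho\Big(\sum_a\theta_az_a\Big)=\sum_{a<a'}\theta_a\theta_{a'}\,\rho(z_a-z_{a'}). \tag{2}$$

Let $K(R)=\operatorname{conv}\{(z,r):z\in R,\ r\ge\rho(z)\}$.

**Lemma 2.** *Let $R$ be lawful. Every $(z,r)\in K(R)$ satisfies $r\ge\rho(z)$, and equality implies $z\in R$.*

*Proof.* Write $z=\sum\theta_az_a$ with $z_a\in R$, $\theta_a>0$ and $r\ge\sum\theta_a\rho(z_a)$. The inequality follows from (2).

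Equality forces $\rho(z_a-z_{a'})=0$ for all $a,a'$. By polarization, $\rho$ then vanishes on the span of these differences. Form the convex combination by adding one point at a time. At each step, condition 2 of the definition applies to the current combination and the next point. Hence $z\in R$. ∎

The next lemma explains why income conditions are harmless.

**Lemma 3.** *(i) Let $f$ be a continuous convex cost on a compact convex production set. The pairs $(q,\pi)$, with $\pi$ in the price range and $q$ maximizing $\langle q,\pi\rangle-f(q)$, form a lawful set.*

*(ii) If $R$ is lawful and $D$ is closed and convex, then $\{z\in R:(z,\rho(z))\in D\}$ is lawful.*

*Proof.* (i) Adding the optimality inequalities of $z$ and $z'$ gives $\rho(z-z')\ge0$. In case of equality, both quantities are optimal at both prices. Every convex combination of the quantities is then optimal at both prices, and hence at every convex combination of the prices.

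(ii) By (2), $\rho$ is affine on any segment with $\rho(z-z')=0$. ∎

### 2.4 The primal-dual formulation

Suppose that $R_o=R_{o1}\cup\dots\cup R_{om_o}$, with every $R_{oj}$ lawful. Introduce dual variables $v$ and an income variable $r_o$ for each order. Consider (1) together with

$$A^\top v+E^\top\pi=c,\qquad v\ge0, \tag{3}$$

$$c^\top x-\sum_or_o\ \ge\ w^\top v, \tag{4}$$

$$(z_o,r_o)\in K(R_{o1})\cup\dots\cup K(R_{om_o})\qquad\text{for all }o. \tag{5}$$

**Theorem 2.** *The system (1), (3)–(5) projects exactly onto the clearing solutions. It gives a formulation with $\sum_o\lceil\log_2m_o\rceil$ binary variables. If the sets $R_{oj}$ are given as lists of polytopes, this is a second-order cone formulation of polynomial size, and it is linear if they are stepwise.*

*Proof.* Under (1) and (3), inequality (4) is equivalent to

$$v^\top(w-Ax)+\sum_o\big(r_o-\rho(z_o)\big)\le0. \tag{6}$$

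All terms are nonnegative, by (1), (3) and Lemma 2, so all of them vanish. Thus $x$ is optimal at the prices $\pi$, and $z_o\in R_o$ by Lemma 2. Conversely, a clearing solution extends to a solution of the system by taking an optimal dual vector $v$ and $r_o=\rho(z_o)$.

To model (5), give the sets $K(R_{oj})$ distinct codes $u^j\in\{0,1\}^{\lceil\log_2m_o\rceil}$, and take the convex hull of the sets $K(R_{oj})\times\{u^j\}$. An integer code is a vertex of the cube, so it selects a single $j$.

For polyhedral sets, this hull is described as in [1], with one term for each piece $P_a$:

$$z=\sum_a y_a,\quad y_a\in\theta_aP_a,\quad \theta\ge0,\quad\sum_a\theta_a=1,\quad u=\sum_a\theta_au^{j(a)},\quad r\ge\sum_a\theta_a\,\rho(y_a/\theta_a). \tag{7}$$

Here $j(a)$ is the lawful set to which $P_a$ belongs, and terms with $\theta_a=0$ are zero. On $P_a$, the function $\rho$ is an affine function plus a nonnegative combination of squares of affine functions. Each square contributes one rotated second-order cone to (7). For stepwise sets there are no squares. ∎

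A conic formulation does not by itself give an exact polynomial algorithm. The next theorem provides one, with no bound on the number of commodities per order.

**Theorem 3.** *If the lawful sets $R_{oj}$ are given as lists of rational polytopes, CLEARING is solvable in time $\prod_om_o$ times a polynomial in the input size.*

*Proof.* See the appendix. ∎

## 3 Orders that need integer variables

### 3.1 Orders that are not lawful

**Theorem 4.** *Let $R$ be compact and not lawful. For every $n$, some market with $n$ orders of type $R$ needs at least $n$ integer variables. If $R$ is polyhedral, CLEARING for orders of type $R$ is NP-hard.*

*Proof.* Let $z^0,z^1\in R$ violate the definition, so that $\rho(z^1-z^0)\le0$. Write $z^\theta=(1-\theta)z^0+\theta z^1$, and choose $\bar\pi$ large enough. Face one order with a convex part that may mix two options. Option $i\in\{0,1\}$ buys $q^i$ and has value $\langle\pi^{1/2},q^i\rangle$. At the prices $\pi^\theta$, the profit of option 1 minus that of option 0 is

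$$\big(\tfrac12-\theta\big)\,\rho(z^1-z^0).$$

Let $\Theta$ be the set of $\theta\in[0,1]$ for which $z^\theta$ and the mixture $(1-\theta,\theta)$ form a clearing solution. It is closed and contains 0 and 1. If $\rho(z^1-z^0)<0$, then $\Theta\subseteq\{0,\frac12,1\}$. Otherwise $\Theta=\{\theta:z^\theta\in R\}$, which is not all of $[0,1]$. In both cases there are $\theta_0<\theta_1$ in $\Theta$ with no point of $\Theta$ between them.

Take $n$ copies of this market on disjoint commodities. Choosing $\theta_0$ or $\theta_1$ in each copy gives $2^n$ clearing solutions to which Lemma 1 applies.

Now let $R$ be polyhedral. Minimize $\rho(z'-z)$ over the product of two pieces containing $z^0$ and $z^1$, intersected with a small rational box around $(z^0,z^1)$. By (V) there is a rational minimizer. It still violates the definition: its value is no larger, and a segment that leaves the closed set $R$ still does so after a small perturbation. We may therefore take $z^0,z^1$ rational, and then $\theta_0,\theta_1$ are rational too.

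Use additional inequalities to confine each copy to the segment between its two chosen solutions. Then $(\theta-\theta_0)/(\theta_1-\theta_0)$ is a free 0–1 variable in each copy. The clauses of a 3-SAT instance are linear inequalities in these variables. ∎

### 3.2 One backward-bending order

To cover PUN bids, we allow curved acceptance sets. We say that $R$ contains a *backward-bending arc* if there are $\pi^0,p\in\mathbb Q^k$, rationals $\alpha$ and $\kappa>0$, and a continuous map $q(\cdot)$ on an interval $[0,\tau_0]$ with $\tau_0>0$, such that

$$\big(q(\tau),\,\pi^0+\tau p\big)\in R,\qquad\langle p,q(\tau)\rangle=\alpha-\kappa\tau+O(\tau^2). \tag{8}$$

A backward-bending segment with rational endpoints is such an arc, with $p=\pi'-\pi$ and $\kappa=-\rho(z'-z)$.

**Theorem 5.** *Fix a compact set $R$ that contains a backward-bending arc. There are markets with a single order, of type $R$, and a convex part of size $N$ for which every formulation has $\Omega(N)$ integer variables. Moreover, CLEARING is NP-hard for markets with this single order and one additional inequality.*

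We build a convex part whose demand is a staircase with exponentially many steps, each crossed by the arc. The convex part also evaluates a Boolean formula on the index of the current step. Two lemmas provide these ingredients.

**Lemma 4 (Sawtooth [22, 2]).** *Let $\psi_m$ be the piecewise linear interpolant of $t^2$ at the multiples of $2^{-m}$ in $[0,1]$. Then $0\le\psi_m(t)-t^2\le4^{-m}$, and*

$$\psi_m(t)=\min\Big\{t-\sum_{i=1}^m4^{-i}g_i\ :\ g_0=t,\ \ 0\le g_i\le2g_{i-1},\ \ g_i\le2-2g_{i-1}\Big\}. \tag{9}$$

A *circuit* is a sequence of gates $y_j=\max\{0,a_j(t,y_1,\dots,y_{j-1})\}$, where each $a_j$ is affine. Let $y(t)$ be the vector of gate values on input $t$.

**Lemma 5 (Circuits).** *Let $\Lambda\ge1$ bound the absolute values of the coefficients of a circuit, and put $\eta=1/(8\Lambda)$. Then $y(t)$ is the unique solution of*

$$h(t)=\min\Big\{\sum_j\eta^jy_j\ :\ y_j\ge0,\ \ y_j\ge a_j(t,y_1,\dots,y_{j-1})\Big\}. \tag{10}$$

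*The function $h$ is convex and 1-Lipschitz.*

Both lemmas are proved in the appendix.

*Proof of Theorem 5.* Fix $m$ and a circuit, possibly empty. Put $M=2^m$ and

$$\varphi(t)=\tfrac12\psi_m(t)+\frac{h(t)}{8M}.$$

Let $\sigma=\sigma_0/M$, where $\sigma_0\in(0,\tau_0]$ is a small rational constant depending only on the arc. By (8), we can choose it so that

$$t(s):=\frac{\alpha-\langle p,q(\sigma s)\rangle}{\kappa\sigma}\quad\text{satisfies}\quad|t(s)-s|\le\frac1{8M}\quad\text{for }s\in[0,1]. \tag{11}$$

*The market.* The convex part has variables $(\tilde q,t,g,y)$ and purchases $\tilde q$. Its constraints are:

- $\tilde q$ lies in a box containing all quantities of $R$;
- $0\le t\le1$ and $\langle p,\tilde q\rangle=\alpha-\kappa\sigma t$;
- the constraints of (9) and (10), with an upper bound on $y$ that exceeds all gate values for $t\in[0,1]$.

Its value is

$$\langle\pi^0,\tilde q\rangle-\kappa\sigma^2\Big[\frac12\Big(t-\sum_i4^{-i}g_i\Big)+\frac1{8M}\sum_j\eta^jy_j\Big].$$

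Take a price range containing all prices of $R$. Whatever the prices, an optimal decision solves (9) and (10) for its own value of $t$. In particular,

$$y=y(t)\quad\text{in every clearing solution.} \tag{12}$$

At the prices $\pi^0+\sigma sp$, with $g$ and $y$ chosen optimally, the profit is

$$-\sigma s\alpha+\kappa\sigma^2\big(st-\varphi(t)\big). \tag{13}$$

So the point of the arc with parameter $\sigma s$ gives a clearing solution whenever $0<t(s)<1$ and $s\in\partial\varphi(t(s))$.

*A solution on every step.* For $j=0,\dots,M-1$, let

$$I_j=\Big[\frac{j+3/8}{M},\frac{j+5/8}{M}\Big],\qquad T_j=\Big[\frac{j+1/4}{M},\frac{j+3/4}{M}\Big].$$

By (11), $s\in I_j$ implies $t(s)\in T_j$. Around $T_j$, the slope of $\psi_m/2$ is $(j+\frac12)/M$. Since $h$ is 1-Lipschitz, $\partial\varphi(t)\subseteq I_j$ for $t\in T_j$. Thus $s\mapsto\partial\varphi(t(s))$ maps $I_j$ into itself, with a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. This gives, for every $j$, a clearing solution with $t\in T_j$.

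*Counting integer variables.* Suppose that the midpoint of the solutions for $j\ne j'$ is a clearing solution. Its prices have the form $\pi^0+\sigma\bar sp$. The profit is linear in the decision, so both endpoint decisions are optimal at these prices. By (13), the concave function $\bar st-\varphi(t)$ is then constant between a point of $T_j$ and a point of $T_{j'}$. This gives $\bar s\in I_j\cap I_{j'}$, which is empty.

By Lemma 1, at least $m$ integer variables are needed. With the empty circuit, $N=O(m)$.

*Hardness.* Take a 3-SAT formula with $m$ variables. Put $t_0=t$, and for $i=1,\dots,m$ define

$$\beta_i=\big(4M(t_{i-1}-\tfrac12)\big)^+-\big(4M(t_{i-1}-\tfrac12)-1\big)^+,\qquad t_i=2t_{i-1}-\beta_i.$$

Always $\beta_i\in[0,1]$. If $t\in T_j$, induction shows that $t_{i-1}$ is the fractional part of $2^{i-1}t$, which is at distance at least $1/(4M)$ from $\frac12$. In that case $\beta$ is the vector of binary digits of $j$.

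Give the literals the values $\beta_i$ and $1-\beta_i$, and let

$$Z=\sum_i\big(\beta_i-(2\beta_i-1)^+\big)+\sum_{\text{clauses}}\big(1-\text{sum of the literals of the clause}\big)^+.$$

The terms of the first sum equal $\min(\beta_i,1-\beta_i)$. Hence $Z\ge0$, with equality exactly when $\beta$ is a satisfying 0–1 assignment.

Use the circuit whose gates are the positive parts above. All data have polynomial size, and $Z$ is an affine function of $y$. If the formula is satisfiable, the solution on the corresponding step has $Z=0$. Conversely, by (12), any clearing solution with $Z\le0$ yields a satisfying assignment, whether or not it lies on the arc. ∎

### 3.3 Proof of Theorem 1

CLEARING is in NP for polyhedral orders. Guess a piece for each order and a complementarity pattern for $v$ and $w-Ax$. What remains is a linear system.

Case (A) follows from Theorems 2 and 3 with $m_o=1$.

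In case (B), each piece is lawful. Theorems 2 and 3 then apply with $m_o$ bounded by a constant, and Theorem 4 gives the lower bounds.

In case (C), some piece contains a nondegenerate part of the backward-bending segment. Rational points are dense in that piece, so it contains a backward-bending segment with rational endpoints. Theorem 5 gives the lower bounds. For the upper bound, select a piece of each order as in (7), without the income variable. Then impose (1) and (3), and spend one binary variable on each complementarity condition [6]. Big-M constants of polynomial size exist, because $X$ and the prices are bounded and $v$ can be taken to be a basic solution. ∎

## 4 Clearing with bounded opportunity costs

The markets of Theorem 5 have very fine steps, so we now ask what a tolerance buys.

The *index* of a polytope is the number of negative eigenvalues of $\rho$ on its space of directions. The index $\nu$ of a polyhedral type is the largest index of a piece. Case (C) is the case where some type has $\nu\ge1$. We call an order *linear* if it accepts a single lawful polytope. Linear orders need no integer variable.

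Consider markets with $n$ orders of type $R$ and unit volume, and any number of linear orders. An *$\varepsilon$-solution* satisfies (1) and all acceptance conditions exactly, and leaves the convex part an opportunity cost

$$\max_{x'\in X}\,(c-E^\top\pi)^\top(x'-x)\le n\varepsilon.$$

An *$\varepsilon$-formulation* is defined like a formulation, except that its projection must contain all clearing solutions and only $\varepsilon$-solutions.

**Theorem 6.** *Let $R$ be polyhedral with index $\nu$, and let $0<\varepsilon\le1$. In the worst case over these markets, the least number of integer variables in an $\varepsilon$-formulation is*

$$n\Big(\frac\nu2\log_2\frac1\varepsilon+O(1)\Big),$$

*where the constant depends only on $R$. For $\nu\le1$, the lower bound needs no linear orders.*

*Proof.* For $\nu=0$, Theorem 2 suffices. Let $\nu\ge1$.

*Upper bound.* On each piece, $\rho+\sum_{i=1}^\nu\ell_i^2$ is convex for suitable affine functions $\ell_i$. Cut the piece into $O(\varepsilon^{-\nu/2})$ polytopes on which each $\ell_i$ stays within $\sqrt{\varepsilon/\nu}$ of a constant $\bar\ell_i$. On such a cell, the function

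$$\tilde\rho=\rho+\sum_i(\ell_i-\bar\ell_i)^2-\varepsilon \tag{14}$$

is convex and lies between $\rho-\varepsilon$ and $\rho$. For each order of type $R$, replace (5) by the choice of a cell together with $r_o\ge\tilde\rho(z_o)$. Encoding this choice takes the stated number of binary variables.

Clearing solutions remain feasible with $r_o=\rho(z_o)$. For any feasible point, (6) gives $v^\top(w-Ax)\le n\varepsilon$. By weak duality, this bounds the opportunity cost.

*Lower bound.* Some piece contains the points $(q^0+U\xi,\ \pi^0+W\xi)$ for $\xi\in[0,1]^\nu$, where

$$W^\top U=-S+J,\qquad S\text{ symmetric positive definite},\quad J\text{ skew-symmetric}.$$

Since $S$ is positive definite, $W$ is injective. Let $W^+$ be a left inverse of $W$. Add an order that sells $-(W^+)^\top JW^+(\pi-\pi^0)$ at any prices $\pi$ in the range. It is a linear order because its matrix is skew-symmetric. If $\nu=1$, then $J=0$ and this order can be omitted.

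At the prices $\pi^0+W\xi$, the two orders can together sell a quantity $\hat q(\xi)$ with

$$W^\top(\hat q(\xi)-q^0)=-S\xi.$$

Let $M=\lceil\varepsilon^{-1/2}\rceil$. The convex part may mix options indexed by $\zeta\in\{0,\frac1{2M},\dots,1\}^\nu$. Option $\zeta$ buys $\hat q(\zeta)$ and has value $\langle\pi^0,\hat q(\zeta)\rangle-\frac12\zeta^\top S\zeta$. At the prices $\pi^0+W\xi$, its profit is

$$-\tfrac12(\zeta-\xi)^\top S(\zeta-\xi)+\text{a term independent of }\zeta. \tag{15}$$

Take $n$ copies on disjoint commodities. Each $\xi=(\xi_1,\dots,\xi_n)\in\{0,\frac1M,\dots,1\}^{\nu n}$ gives a clearing solution, with $\zeta=\xi_o$ in copy $o$.

Consider the midpoint of the solutions for $\xi$ and $\xi'$. Copy $o$ mixes the options $\xi_o$ and $\xi_o'$, although the option $(\xi_o+\xi_o')/2$ is available. By (15), the opportunity cost is

$$\tfrac18\sum_o(\xi_o-\xi_o')^\top S(\xi_o-\xi_o').$$

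Lift all these solutions to an $\varepsilon$-formulation with $b$ integer variables. If two lifts agree modulo 2, this cost is at most $n\varepsilon$. The integer vector $M(\xi-\xi')$ then has squared Euclidean norm $O(n)$, and hence $\ell_1$-norm $O(n)$. There are $2^{O(n)}$ such vectors in dimension $\nu n$. Therefore $2^b\ge M^{\nu n}\,2^{-O(n)}$. ∎

## 5 Using the classification for product design

### 5.1 Block and MIC orders

A block order is either rejected at any prices, or executed in full at prices where it makes no loss. Both sets are lawful, because they are convex and the quantity is constant on each.

A MIC order is either rejected, or it responds optimally with its hourly bids and satisfies $\rho(z)\ge F+V\sum_tq_t$, where $F$ and $V$ are its fixed and variable costs. The second set is lawful by Lemma 3. This recovers the count of one binary variable per order in [10]. The count stays the same with convex costs, ramping limits, and any closed convex conditions on quantities, prices and total income.

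**Corollary 1.** *Consider a nonzero block order, or a MIC order with $F>0$, that can be executed at some prices. The worst-case number of integer variables for $n$ orders of this type is exactly $n$.*

*Proof.* If $(q,\pi)$ is an executed outcome, then $q\ne0$ and $(0,\pi)$ is also acceptable. For this pair, $\rho(z-z')=0$. But $(\theta q,\pi)$ is not acceptable for small $\theta>0$. So the type is not lawful, and Theorems 2 and 4 apply. ∎

### 5.2 Divisibility can make a product harder

Rule (c) of Section 2.1 accepts all of $[0,2]\times[15,100]$, which contains backward-bending segments. Allowing arbitrary partial execution of an in-the-money block thus moves it from case (B) to case (C).

Paradoxical rejection is not the cause. Consider an indexed order that sells 1 MW in hour 1 if $\pi_1>\pi_2$, and nothing if $\pi_1<\pi_2$. If it is fill-or-kill when $\pi_1=\pi_2$, it is a union of two lawful polytopes, and one binary variable suffices. If it is divisible when $\pi_1=\pi_2$, it accepts the backward-bending segment $q_1=1-\tau$, $\pi=(\tau,\tau)$. A single such order then makes CLEARING NP-hard.

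### 5.3 PUN bids

The PUN is the average of the zonal prices, weighted by executed demand. A PUN bid is executed if its limit price exceeds the PUN, is rejected if it is lower, and may be partly executed in case of equality. We treat all PUN bids of one hour as one order.

**Corollary 2.** *Consider one hour, two PUN bids, hourly bids and a general linear network, with no block or MIC orders. Then CLEARING is NP-hard, and exact formulations need $\Omega(N)$ integer variables in the worst case.*

*Proof.* Put a price-taking PUN bid of 1 MW in zone 1, and a PUN bid of 1 MW with limit price 3 in zone 2. For $\tau\in[0,1]$, take the prices $(4,1+\tau)$ and execute $1/(2-\tau)$ of the second bid. The PUN equals

$$\frac{4(2-\tau)+(1+\tau)}{(2-\tau)+1}=3,$$

so this outcome is acceptable. Net sales in zone 2 are $-1/(2-\tau)=-\frac12-\frac\tau4+O(\tau^2)$. This is a backward-bending arc with $p=(0,1)$, and Theorem 5 applies. ∎

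Hence no exact extension of [10] to PUN bids, on its general networks, can keep the number of integer variables independent of the convex part.

## 6 Conclusions

The linearization of minimum income conditions in [10] is an instance of a general rule. A polyhedral product can be cleared with a bounded number of integer variables per order, on all linear networks, exactly when each of its pieces obeys the law of supply. The primal-dual formulation achieves this whenever it is possible. Otherwise one order is enough for NP-hardness, and the cost of approximation is governed by the number of backward-bending directions.

Three questions remain open here: the exact cost per order for general types in case (B), the classification on restricted networks such as ATC networks, and a complete classification of curved acceptance sets.

## Appendix: proofs omitted from the main text

### A.1 Proof of Lemma 4

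The error bound is the usual one for linear interpolation of $t^2$. Let $H_m(t)$ be the maximum of $\sum_i4^{-i}g_i$ under the constraints of (9). We show by induction that $H_m$ is the piecewise linear interpolant of $t(1-t)$ at the multiples of $2^{-m}$. This holds for $H_0=0$.

With $G(t)=\min(2t,2-2t)$, we have

$$H_m(t)=\max_{0\le g\le G(t)}\tfrac14\big(g+H_{m-1}(g)\big).$$

The slopes of $H_{m-1}$ are at least $-1$, so the maximum is attained at $g=G(t)$. The resulting function is affine between consecutive multiples of $2^{-m}$. At these multiples it equals $G(t)(2-G(t))/4=t(1-t)$. Hence $t-H_m(t)=\psi_m(t)$. ∎

### A.2 Proof of Lemma 5

Put $\|y\|_\eta=\sum_j\eta^j|y_j|$ and $\Phi_j(t,y)=\max\{0,a_j(t,y_1,\dots,y_{j-1})\}$. Gate $j$ depends only on $t$ and earlier gates, and $\Lambda\eta/(1-\eta)\le\frac14$. Therefore

$$\|\Phi(t,y)-\Phi(t',y')\|_\eta\le\tfrac14\big(|t-t'|+\|y-y'\|_\eta\big). \tag{16}$$

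Let $y$ be feasible in (10), and put $\Delta=y-y(t)$. Then $\Delta\ge\Phi(t,y)-\Phi(t,y(t))$. By (16), the negative part of $\Delta$ has norm at most $\|\Delta\|_\eta/4$. Hence $\sum_j\eta^j\Delta_j\ge\|\Delta\|_\eta/2$, which proves optimality and uniqueness.

Inequality (16) also gives $\|y(t)-y(t')\|_\eta\le|t-t'|/3$, so $h$ is 1-Lipschitz. It is convex because it is the value of a linear minimization problem as a function of its right-hand side. ∎

### A.3 Proof of Theorem 3

Besides (V), we use Hoffman's bound in the following form (see [18, Chapter 10]). A point that violates each inequality of a nonempty rational polyhedron of size $L$ by at most $\delta$ lies within distance $2^{\mathrm{poly}(L)}\delta$ of it. All distances are in the maximum norm.

**Observation 1.** *There is a polynomial $\chi$ with the following property. Let $f$ be a rational quadratic function that is nonnegative on a possibly empty rational polytope $P$, with data of size $L$. Let $l\in\mathbb N$ and $\delta=2^{-\chi(L+l)}$. Suppose that $\|y\|\le2^L$, that $y$ violates the inequalities of $P$ by at most $\delta$, and that $f(y)\le\delta$. Then $f$ has a zero in $P$ within distance $2^{-l}$ of $y$.*

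*Proof.* Let $B$ be a dyadic box of side $2^{-l}$ containing $y$. Minimizing the largest violation over $B$ is a linear program. Its value is a rational of size $\mathrm{poly}(L+l)$ lying in $[0,\delta]$, so it is zero when $\chi$ is large enough. Thus $P\cap B$ is nonempty.

By Hoffman's bound, $P\cap B$ contains a point where $f\le2^{\mathrm{poly}(L+l)}\delta$. By (V), the minimum of $f$ on $P\cap B$ is a nonnegative rational of size $\mathrm{poly}(L+l)$. When $\chi$ is large enough, it is zero. ∎

By enumerating the choice of one lawful set per order, we may assume that every $R_o$ is lawful. Let $L$ be the input size. Every clearing solution has a basic optimal dual vector, so we may add a bound $\|v\|\le2^{\mathrm{poly}(L)}$. Below we choose first $\eta$ and then $\varepsilon\le\eta$, both of the form $2^{-\mathrm{poly}(L)}$.

*The algorithm.* On each piece, use rational elimination to write $\rho$ as an affine function plus $\sum_i\gamma_i\ell_i^2$. Here $\gamma_i\ge0$, and the affine functions $\ell_i$ take values in $[0,1]$ on the piece. Replace each $\ell_i^2$ by $\psi_m(\ell_i)$, represented by (9). Choose $m=\mathrm{poly}(L)$ so that the errors sum to at most $\varepsilon$. Each piece is now lifted to a polytope with a linear objective, so (7) becomes a linear system.

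Combine this system with (1), (3), the bound on $v$, the additional inequalities, and (4) relaxed by $\varepsilon$. Answer yes if and only if this linear program is feasible.

*Correctness.* For a yes-instance the program is feasible: put all the weight of each order on a piece containing its outcome.

Conversely, take a feasible point. Each order has a decomposition $z_o=\sum_a\theta_{oa}z_{oa}$, with $z_{oa}$ in its $a$-th piece. Since $\psi_m(t)\ge t^2$, we have $r_o\ge\sum_a\theta_{oa}\rho(z_{oa})$. By (2) and the relaxed form of (6),

$$v^\top(w-Ax)+\sum_o\sum_{a<a'}\theta_{oa}\theta_{oa'}\,\rho(z_{oa}-z_{oa'})\le\varepsilon, \tag{17}$$

and all terms are nonnegative.

Fix $o$, and keep only the pieces with $\theta_{oa}\ge\eta$. For small $\eta$ there is at least one. The sum of $\rho(z_a-z_{a'})$ over pairs of kept pieces is a nonnegative quadratic function on their product. By (17), its value at $(z_{oa})_a$ is at most $\varepsilon/\eta^2$.

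If $\varepsilon$ is small enough given $\eta$, Observation 1 gives points $z'_{oa}$ in the kept pieces, within $\eta$ of the $z_{oa}$, such that $\rho(z'_{oa}-z'_{oa'})=0$ for all pairs. By (2) and Lemma 2, their convex combination with weights proportional to $\theta_{oa}$ lies in $R_o$. This combination is within $2^{\mathrm{poly}(L)}\eta$ of $z_o$. So $z_o$ lies within that distance of some piece $P_o$ of $R_o$.

Finally, consider the polytope defined by (1), (3), the bound on $v$, the additional inequalities and the conditions $z_o\in P_o$. Its size is polynomial in $L$ and does not depend on $\eta$ or $\varepsilon$. The quadratic function $v^\top(w-Ax)$ is nonnegative on it. Our point violates its inequalities by at most $2^{\mathrm{poly}(L)}\eta$, and satisfies $v^\top(w-Ax)\le\eta$ by (17).

For $\eta$ small enough, Observation 1 gives a point of this polytope with $v^\top(w-Ax)=0$. This is a clearing solution that satisfies the additional inequalities. ∎

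## References

[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 1998.

[2] B. Beach, R. Hildebrand and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization* 84, 2022.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

[4] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters* 8, 1979.

[5] S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University* 20, 1988.

[6] J. Fortuny-Amat and B. McCarl. A representation and economic interpretation of a two-level programming problem. *Journal of the Operational Research Society* 32, 1981.

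[7] T. J. Kehoe. Multiplicity of equilibria and comparative statics. *Quarterly Journal of Economics* 100, 1985.

[8] M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research* 47, 2022.

[9] M. Madani and M. Van Vyve. Computationally efficient MIP formulation and algorithms for European day-ahead electricity market auctions. *European Journal of Operational Research* 242, 2015.

[10] M. Madani and M. Van Vyve. A MIP framework for non-convex uniform price day-ahead electricity auctions. *EURO Journal on Computational Optimization* 5, 2017. arXiv:1410.4468.

[11] M. Madani and M. Van Vyve. Revisiting minimum profit conditions in uniform price day-ahead electricity auctions. *European Journal of Operational Research* 266, 2018. arXiv:1508.07967.

[12] A. Martin, J. C. Müller and S. Pokutta. Strict linear prices in non-convex European day-ahead electricity markets. *Optimization Methods and Software* 29, 2014. arXiv:1203.4177.

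[13] J.-E. Martínez-Legaz and B. F. Svaiter. Monotone operators representable by l.s.c. convex functions. *Set-Valued Analysis* 13, 2005.

[14] PCR power exchanges. *EUPHEMIA Public Description: Single Price Coupling Algorithm*, 2024.

[15] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 1991.

[16] C. Ruiz and A. J. Conejo. Pool strategy of a producer with endogenous formation of locational marginal prices. *IEEE Transactions on Power Systems* 24, 2009.

[17] I. Savelli, B. Cornélusse, A. Giannitrapani, S. Paoletti and A. Vicino. A new approach to electricity market clearing with uniform purchase price and curtailable block orders. *Applied Energy* 226, 2018. arXiv:1711.07731.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] N. Sugishita and M. Carvalho. Complexity of bilevel linear programming with a single upper-level variable. Preprint, 2025.

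[20] S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters* 36, 1990.

[21] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57, 1992.

[22] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
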